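# Stability of Sparse Convolutions by an Exchange Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind sampling at the output of a sparse channel requires that channel and signal cannot nearly cancel each other. Jung and Walk showed that the $\ell_2$-norm of the convolution of an $s$-sparse and an $f$-sparse sequence is comparable to the product of their norms, with explicit constants depending only on $s$ and $f$. Their proof uses a compression theorem from additive combinatorics and spectral estimates for Toeplitz matrices. We prove the full theorem, including its determinant bound, without these tools. If a large product $x_iy_j$ is cancelled in $x*y$, then exchanging one factor with a cancelling term gives a fairly large product further to the left. Sparsity limits how often this can happen. The argument uses only the triangle inequality and the order of the integers.

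## 1 Introduction

In sporadic communication a receiver observes a sparse message $y$ through an unknown sparse channel $x$, and so has access only to the convolution $x*y$. Low-rate sampling of such outputs depends on a lower bound for their energy that does not deteriorate when the supports spread out. Such a bound is the main theorem of Jung and Walk (2014, Theorem 2), who apply it to stable embeddings and to phase retrieval. This note gives a short and self-contained proof of that theorem.

**Outline of the Work:** We first state the problem and review the known approaches. Section 2.1 contains the theorem and its complete proof, whose essential step is Lemma 1. Section 2.2 records the consequences for circular convolutions and phase retrieval.

### 1.1 Problem Statement

Let $\Sigma_s$ be the set of complex sequences on $\mathbb Z$ with at most $s$ non-zero entries. We write $\|\cdot\|$ for the $\ell_2$-norm, $\|\cdot\|_\infty$ for the maximum norm, and

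$$
(x*y)_l=\sum_{i+j=l}x_iy_j\qquad(l\in\mathbb Z). \tag{1}
$$

The task is to bound $\|x*y\|/(\|x\|\|y\|)$ from above and away from zero, uniformly over all non-zero $x\in\Sigma_s$ and $y\in\Sigma_f$. This is called the *restricted norm multiplicativity property* (RNMP). The product of the two leftmost non-zero entries is never cancelled, so $x*y\neq0$. But this product can be arbitrarily small, and there are infinitely many possible supports. The difficulty therefore lies in the uniformity of the lower bound.

### 1.2 Approaches to a Uniform Lower Bound

**Compression of the Supports:** Walk and Jung (2013) and Jung and Walk (2014) move the supports into a bounded interval by a Freiman isomorphism, using Grynkiewicz (2013, Theorem 20.10) and a bound on the Freiman dimension. They then estimate the smallest eigenvalue of a Toeplitz matrix by its determinant. Walk, Jung and Pfander (2014) keep the compression and improve the constant by means of Bernstein's inequality and Vandermonde determinants.

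**Mahler Measure:** The shortest other route known to us comes from number theory. Let $M(P)=\exp\int_0^1\ln|P(e^{2\pi\mathrm i\omega})|\,d\omega$. Dobrowolski and Smyth (2017) proved that the coefficients of a polynomial $P$ with at most $s$ terms, $s\ge2$, have modulus at most $2^{s-2}M(P)$. Akhtari and Vaaler (2018) refined this. Since $M$ is multiplicative and is bounded by the $\ell_2$-norm of the coefficients, it follows that

$$
\|x*y\|\ge 2^{4-s-f}\|x\|_\infty\|y\|_\infty\qquad(s,f\ge2). \tag{2}
$$

Written out, this route needs Parseval's identity, Jensen's inequality, Jensen's formula, and an induction based on the theorem $M(P')\le\deg(P)M(P)$ of Mahler (1961) on the zeros of a derivative.

**Exchange of Factors:** Our proof works directly with the sum (1) and uses none of these results. Its model is the classical proof of Gauss's lemma, in which one multiplies the leftmost coefficients of maximal absolute value (see Bombieri and Gubler, 2006, Section 1.6). For a non-archimedean absolute value that product cannot be cancelled. Over $\mathbb C$ it can, and the exchange step shows how to continue when it is. Degree-free product estimates over $\mathbb C$ were also obtained by Beauzamy and Enflo (1985) and recently sharpened by Araújo et al. (2026). These assume that one factor is concentrated at low degrees, which a sparse factor need not be.

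## 2 Stability of Sparse Convolutions

Throughout, $s,f\ge1$ are integers and

$$
m:=\min\{s,f\},\qquad k:=s+f-2,\qquad n:=\lfloor 2^{2k\log_2k}\rfloor=k^{2k},
$$

with $n=1$ for $k=0$. To state the bound of Jung and Walk we need their restricted determinant. Let $\Sigma_q^N$ consist of the sequences in $\Sigma_q$ supported in $[N]:=\{0,\dots,N-1\}$. For $t\in\Sigma_q^N$ let $B_t$ be the $N\times N$ Toeplitz matrix of the autocorrelation of $t$, that is,

$$
(B_t)_{j,l}=\sum_{i\in\mathbb Z}t_{i-j}\overline{t_{i-l}}\qquad(j,l\in[N]), \tag{3}
$$

and put

$$
D_{N,q}:=\min\{|\det B_t| : t\in\Sigma_q^N,\ \|t\|=1\}.
$$

The minimum is attained because it is taken over a compact set.

### 2.1 The RNMP by Exchange of Factors

**Theorem 1** (Jung and Walk). *There are constants $0<\alpha(s,f)\le\beta(s,f)=\sqrt m$ such that, for all $x\in\Sigma_s$ and $y\in\Sigma_f$,*

$$
\alpha(s,f)\,\|x\|\|y\|\le\|x*y\|\le\beta(s,f)\,\|x\|\|y\|, \tag{4}
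$$

*and*

$$
\alpha^2(s,f)\ge\frac{D_{n,m}}{\sqrt{n\,m^{n-1}}}>0. \tag{5}
$$

*The bound in (5) is decreasing in $s$ and $f$, strictly so for $s+f\ge3$. If $\beta(s,f)=1$, then $\alpha(s,f)=1$.*

We will show that for $m\ge2$ one can take

$$
\alpha(s,f)=\frac{m^{-2^{\lfloor k/2\rfloor}}}{\sqrt{sf}}. \tag{6}
$$

The quantities $n$ and $D_{n,m}$ play no part in the proof of (4). They enter only at the end, when we check that (6) is at least as good as the stated bound.

*Proof.* In the sum (1) each of the indices $i,j$ determines the other, so there are at most $m$ non-zero terms. By the Cauchy–Schwarz inequality,

$$
\|x*y\|^2\le m\sum_l\sum_{i+j=l}|x_iy_j|^2=m\|x\|^2\|y\|^2,
$$

with equality if $m=1$. This gives the upper bound, and it gives $\alpha(s,f)=1$ when $\beta(s,f)=1$. The lower bound comes from a single entry of $x*y$.

**Lemma 1.** *For all $x\in\Sigma_s$ and $y\in\Sigma_f$,*

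$$
\|x*y\|_\infty\ge m^{-2^{\lfloor k/2\rfloor}}\|x\|_\infty\|y\|_\infty .
$$

*Proof of Lemma 1.* We may assume $\|x\|_\infty=\|y\|_\infty=1$. Give each pair $(i,j)\in\operatorname{supp}x\times\operatorname{supp}y$ the *weight* $w=|x_iy_j|/m$, and call the pair *cancelled* if $|(x*y)_{i+j}|<w$.

If $(i,j)$ is cancelled, then some other term $x_{i'}y_{j'}$ with $i'+j'=i+j$ has modulus greater than $w$. Otherwise we would have $|(x*y)_{i+j}|\ge mw-(m-1)w=w$. Exchanging factors gives

$$
|x_{i'}y_j|\cdot|x_iy_{j'}|=|x_iy_j|\cdot|x_{i'}y_{j'}|>mw^2 .
$$

Both factors on the left are at most $1$, so both exceed $mw^2$. Thus the pairs $(i',j)$ and $(i,j')$ both have weight greater than $w^2$. Moreover, $i'<i$ or $j'<j$. Hence *in a cancelled pair of weight $w$, one index can be moved to the left within its support so that the new pair has weight greater than $w^2$.*

Start from a pair with $|x_i|=|y_j|=1$, which has weight $1/m$. The two sequences have at most $k$ further non-zero entries in total. After reversing time in both sequences if necessary, which changes no norm, at most $\lfloor k/2\rfloor$ of these entries lie to the left of the starting index of their own sequence. Now move as long as the current pair is cancelled. Each move uses up one of these entries, so after $r\le\lfloor k/2\rfloor$ moves we reach a pair $(i,j)$ that is not cancelled. Its weight is at least $m^{-2^r}$, and therefore so is $|(x*y)_{i+j}|$. $\square$

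We return to the theorem. Since $\|x*y\|\ge\|x*y\|_\infty$, $\|x\|\le\sqrt s\,\|x\|_\infty$ and $\|y\|\le\sqrt f\,\|y\|_\infty$, Lemma 1 proves (4) with the constant (6).

It remains to compare constants. By (3), $B_t$ is the Gram matrix of $N$ consecutive shifts of $t$. Hence $\det B_t=\prod_{j\in[N]}d_j(t)^2$, where $d_j(t)$ is the distance of the $j$-th shift from the span of the earlier ones. For $\|t\|=1$ we have $d_j(t)\le1$. Also $d_j(t)>0$, because the support of each shift reaches further right than those of the earlier ones. Thus $0<D_{N,q}\le1$, which settles (5) for $m=1$.

For $m\ge2$ we have $k\ge2$ and $n\ge4^k$, so

$$
sf\le2^{s-1}2^{f-1}=2^k\le\sqrt n
\qquad\text{and}\qquad
2\cdot2^{\lfloor k/2\rfloor}\le2^k\le\frac{n-1}2 .
$$

Inserting this in (6) gives $\alpha^2(s,f)\ge1/\sqrt{n\,m^{n-1}}$, and (5) follows from $D_{n,m}\le1$.

Finally, increasing $N$ or $q$ enlarges $\Sigma_q^N$ and can only append factors $d_j(t)^2\le1$ to the determinant. So $D_{N,q}$ is non-increasing in both indices. Both $m$ and $n$ are non-decreasing in $s$ and $f$, and $n$ increases strictly for $k\ge1$. This proves the monotonicity of the bound. $\square$

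**Remarks on the Constant:** For $s=f$, the exponent of $1/m$ in our value of $\alpha^2$ is $2^s$, whereas in (5) it is $((2s-2)^{4s-4}-1)/2$. So (6) improves the bound of the original theorem. It is still doubly exponential, however. For large $s=f$, the estimate of Walk, Jung and Pfander (2014) and the estimate (2) are both stronger, at the cost of the tools listed in Section 1.2.

**Other Groups:** The proof of (4) uses only that $\mathbb Z$ is an abelian group with a translation-invariant total order. In any torsion-free abelian group the two supports generate a subgroup isomorphic to some $\mathbb Z^d$, which can be ordered lexicographically. Hence (4) holds with the same constants on all such groups, which is the setting of Walk, Jung and Pfander (2014).

### 2.2 Consequences for Circular Convolutions and Phase Retrieval

The following deductions are those of Jung and Walk (2014, Section 3). They now carry the closed-form constant (6).

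**Corollary 1.** *Let $x,y\in\mathbb C^{2N-1}$ be supported in $[N]$, with at most $s$ and $f$ non-zero entries respectively. Then their circular convolution satisfies*

$$
\alpha(s,f)\,\|x\|\|y\|\le\|x\circledast y\|\le\sqrt m\,\|x\|\|y\|.
$$

*Proof.* For $i,j\in[N]$ we have $0\le i+j\le2N-2$. No index wraps around, so $x\circledast y$ and $x*y$ have the same non-zero entries. $\square$

For the quadratic problem, let $x,y\in\Sigma_s$. Applying Theorem 1 to $x*x-y*y=(x-y)*(x+y)$ gives

$$
\|x*x-y*y\|\ge\alpha(2s,2s)\,\|x-y\|\,\|x+y\|. \tag{7}
$$

Suppose in addition that $x$ and $y$ are supported in $\{-N+1,\dots,N-1\}$ and satisfy $x_{-j}=\overline{x_j}$ and $y_{-j}=\overline{y_j}$. Put $L=4N-3$ and $\hat x_l=\sum_jx_je^{2\pi\mathrm i jl/L}$ for $l\in[L]$. Then $\hat x$ is real, so $|\hat x|^2=\widehat{x*x}$, and likewise for $y$. The sequence $x*x-y*y$ is supported in $L$ consecutive integers, so the discrete Parseval identity turns (7) into

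$$
\big\||\hat x|^2-|\hat y|^2\big\|\ge\sqrt L\;\alpha(2s,2s)\,\|x-y\|\,\|x+y\|.
$$

Thus $4N-3$ Fourier intensities determine such a sequence stably up to its sign.
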